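# Core Stability in FEN-Hedonic Games with Distance-Based Preferences: How Many Friends and Enemies Make It Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a FEN-hedonic game with distance-based preferences, each player ranks a few friends and enemies and evaluates a coalition by its distance from these rankings. Relations need not be mutual. We classify the complexity of the core and the strict core for all fixed bounds $f$ on the number of friends and $e$ on the number of enemies per player. The classification is the same for every $p$-norm, $1\le p<\infty$, that combines the distances for friends and for enemies. The core is never empty if $f\le1$ or $e\le1$. Otherwise, deciding whether it is non-empty is $\Sigma_2^p$-complete. For the strict core this problem is solvable in polynomial time if $f\le1$ or $e=0$, and is $\Sigma_2^p$-complete otherwise. The last lower bound needs only two known players per player, and it applies to every preference extension that satisfies three basic axioms of the model.

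## 1 Introduction

Hedonic games (Banerjee et al., 2001; Bogomolnaia and Jackson, 2002) describe how players split into groups when each cares only about the members of their own group. An outcome is in the core if no set of players would rather leave together. This paper determines how many friends and enemies per player it takes to make this requirement intractable in the distance-based model of Rey and Rey (2022).

In that model a player knows at most $d$ others, for a constant $d$, and ranks them as friends and enemies. Everyone else is neutral. A coalition is judged by two directed Hausdorff–Kendall-tau distances, one for the friends and one for the enemies, which are then added.

Rey and Rey show that their model satisfies a number of axioms and that Nash stability is easy to verify. They also show that deciding the existence of a Nash-stable outcome is NP-complete for $d=6$. They leave the core, and other norms in place of the sum, for future work.

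Since each player's preferences fit into a table of constant size, one may hope that a small $d$ or a suitable norm keeps stability against groups tractable. We show how far this hope carries.

### 1.1 Related Work

For additively separable games, Woeginger (2013) proves that core existence is $\Sigma_2^p$-complete. Peters (2017) obtains this for the core and the strict core in symmetric games of maximum degree 10, and asks about smaller degrees. His valuations are not available in the distance-based model, where the weight of a player is fixed by their rank. Both problems are tractable if degree and treewidth are bounded (Peters, 2016; Hanaka et al., 2024).

Games with friends and enemies go back to Dimitrov et al. (2006), and rankings of friends and enemies are studied by Kerkmann et al. (2020). Closest to our work, Ohta et al. (2017) consider unranked friends, enemies and neutral players. They prove, without a degree bound, that strict core existence is $\Sigma_2^p$-complete for both friend-oriented and enemy-oriented preferences. For the core, they prove the same in the enemy-oriented case and guaranteed existence in the friend-oriented case. Chen et al. (2023) show that verifying friend-oriented core and strict core stability is coNP-complete even for bounded degree. Schierreich and Schlotter (2026) study the number of enemies per player for a different question, individual rationality under constraints on the number and sizes of coalitions.

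As in the reductions of Woeginger and Peters, our coalition structures encode existential variables and our blocking coalitions encode universal ones. From Peters (2017) we also take a cycle of clause players, and the idea of representing a variable by two players who need each other but cannot both be satisfied. Cyclic five-player games are a standard source of instability (Bogomolnaia and Jackson, 2002).

### 1.2 Contribution

Let each player have at most $f$ friends and at most $e$ enemies, where $f$ and $e$ are fixed. For every $p$-norm with $1\le p<\infty$, we prove the following classification.

| | $f\le1$ or $e=0$ | $f\ge2$, $e=1$ | $f\ge2$, $e\ge2$ |
|---|---|---|---|
| Core existence | always | always | $\Sigma_2^p$-complete |
| Strict core existence | in P | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| Verification (both notions) | in P | coNP-complete | coNP-complete |

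Section 3 treats the core. The main tool is a seven-player gadget that keeps two prescribed players apart in every stable outcome.

Section 4 treats the strict core, for which hardness already holds for $d=2$. This is optimal unless $\mathrm P=\mathrm{NP}$. The games we construct have the same preferences under every extension that ignores neutral players, treats tied friends alike, and is strictly monotone in friends and enemies. So no other distance with these properties avoids the lower bound. In particular, the strict core theorems of Ohta et al. hold with two known players. Compared with Peters (2017), each player has two non-zero valuations instead of ten, but our games are not symmetric.

Section 5 treats verification. In terms of $d$ alone, one case remains open: the core is non-empty for $d\le2$ and its existence problem is $\Sigma_2^p$-complete for $d\ge4$, but we do not settle $d=3$.

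## 2 Preliminaries

We recall the stability notions and the model, and then fix the problem we reduce from.

### 2.1 Hedonic Games

Let $N$ be a set of $n$ players. Each player $i$ has a weak order over the coalitions $S\subseteq N$ containing $i$. A *coalition structure* $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the part containing $i$.

A non-empty coalition $S$ *blocks* $\Gamma$ if every $i\in S$ strictly prefers $S$ to $\Gamma(i)$. It *weakly blocks* $\Gamma$ if every $i\in S$ weakly prefers $S$ and at least one does so strictly. The structure is *core-stable* if no coalition blocks it, and *strictly core-stable* if no coalition weakly blocks it. Both notions imply *individual rationality*: nobody strictly prefers being alone.

The *verification problem* asks whether a given structure is stable. The *existence problem* asks whether a given game has a stable structure.

### 2.2 Distance-Based Preferences

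Player $i$ has a set $N_i^+$ of friends and a set $N_i^-$ of enemies, each weakly ordered by $\unrhd_i$. We write this as a ballot $(\text{friends}\mid i\mid\text{enemies})$, best players first, and say that $i$ *knows* these players. The *friendship graph* has an arc from each player to each of their friends.

We use the characterization of the two distances by Rey and Rey (2022, Section 3.3) as our definition. Put

$$
w_i(j)=\begin{cases}1+|\{k\in N_i^+ : j\rhd_i k\}| & \text{for } j\in N_i^+,\\ 1+|\{k\in N_i^- : k\rhd_i j\}| & \text{for } j\in N_i^-.\end{cases}
$$

For $S\ni i$, the distances sum the weights of absent friends and of present enemies:

$$
\delta^+(i,S)=\sum_{j\in N_i^+\setminus S}w_i(j),\qquad \delta^-(i,S)=\sum_{j\in N_i^-\cap S}w_i(j).
$$

Player $i$ prefers coalitions with a smaller *distance* $\delta(i,S)=F(\delta^+(i,S),\delta^-(i,S))$. We abbreviate $\delta(i,\Gamma(i))$ by $\delta(i,\Gamma)$.

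Throughout, $F:\mathbb N_0^2\to\mathbb R$ is a fixed function that is strictly increasing in each argument and satisfies

$$F(a,0)=F(0,a)=a,\qquad F(a,b)\le a+b.$$

Every $p$-norm with $1\le p<\infty$ qualifies, and Rey and Rey's default is $F(a,b)=a+b$. Note that $F(a,b)>\max\{a,b\}$ for $a,b>0$, and that every distance is $0$ or at least $1$.

For fixed $f$ and $e$ only finitely many values of $F$ matter. Hence verification is in coNP and existence is in $\Sigma_2^p$.

**Example 1.** For the ballot $(a\rhd b\mid i\mid c\rhd c')$, the value of $\delta^+$ is $0$ with both friends, $1$ with $a$ only, $2$ with $b$ only, and $3$ with neither. The value of $\delta^-$ is $0$ with no enemy, $1$ with $c$ only, $2$ with $c'$ only, and $3$ with both. Being alone has distance $3$.

Neither missing all friends nor adding enemies can help a player, which gives the following.

**Observation 2.** *Let $i\in S$.*

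1. *If $S$ contains no friend of $i$, then $\delta(i,S)\ge\delta(i,\{i\})$.*
2. *If $T$ is the set of players reachable from $i$ along friendship arcs inside $S$, then $\delta(j,T)\le\delta(j,S)$ for all $j\in T$.*

### 2.3 Formulas

Let $\varphi=C_1\wedge\dots\wedge C_m$, $m\ge2$, be a CNF formula over disjoint variable sets $X$ and $Y$. We call $\varphi$ *normalized* if

- each clause has two or three literals,
- each literal occurs at most twice, and
- each $x\in X$ has a clause $x\vee\neg x$, called an *$X$-clause*.

An assignment $\alpha$ of $X$ *refutes* $\varphi$ if it cannot be extended to a satisfying assignment.

**Lemma 3.** *It is $\Sigma_2^p$-complete to decide whether a normalized formula has a refuting assignment. For $X=\emptyset$ the problem is coNP-complete.*

*Proof.* Both statements hold for 3-CNF formulas (for the first, see Stockmeyer, 1976). We normalize as in Peters (2017, Proposition 1). Replace the $k$ occurrences of each variable $v$ by new variables $v_1,\dots,v_k\in Y$, and add the implications $v\to v_1\to\dots\to v_k\to v$ as clauses. Then add the $X$-clauses. The result is normalized and has the same refuting assignments. ∎

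A *selection* consists of one literal occurrence from each clause, no two of them complementary. It *follows* $\alpha$ if, from each $X$-clause, it takes the occurrence that is true under $\alpha$. In such a selection all chosen literals over $X$ are true under $\alpha$, and those over $Y$ are consistent. Conversely, a satisfying extension of $\alpha$ yields such a selection. Hence $\alpha$ refutes $\varphi$ if and only if no selection follows $\alpha$.

## 3 Core Stability

We begin with the cases in which stability is guaranteed, and then show that two friends and two enemies cause the full complexity of the problem.

### 3.1 Few Friends or Few Enemies

A player's only friend, or only enemy, has weight $1$. Both parts of the next theorem rest on this fact.

**Theorem 4.** *A core-stable coalition structure exists and can be found in polynomial time if*

1. *every player has at most one friend, or*
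2. *every player who has a friend has at most one enemy.*

*In particular, this holds if $f\le1$, if $e\le1$, or if $d\le2$.*

*Proof.* (1) The cycles of the friendship graph are disjoint. Each cycle on which nobody has an enemy becomes a coalition, and all other players stay alone. Every distance is then at most $1$, and players without a friend have distance $0$.

Each member of a blocking coalition must therefore have a friend and no enemy in it. So the coalition contains a friendship cycle on which nobody has an enemy. The players on this cycle already have distance $0$, a contradiction.

(2) Let $R$ be the set of remaining players, initially $N$. Call a non-empty $T\subseteq R$ *settled* if every $i\in T$ satisfies $N_i^+\cap R\subseteq T$ and $N_i^-\cap T=\emptyset$. While a settled set exists, make it a coalition and remove it from $R$. The players left at the end, if any, form one last coalition. To find a settled set, it suffices to test for each $i\in R$ the set reachable from $i$ along friendship arcs inside $R$.

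Suppose that $S$ blocks the result. If $S$ meets a settled coalition, let $T$ be the first one. Then $S\subseteq R$ held when $T$ was removed. But for the members of $T$, no subset of that $R$ is better than $T$. Hence $S$ is contained in the last coalition $R$.

No singleton in this $R$ is settled, so each $i\in S$ has a friend and thus at most one enemy. With $a=\delta^+(i,R)$ we obtain $\delta(i,R)\le F(a,1)\le a+1$. If $S$ misses a player of $N_i^+\cap R$, then $\delta(i,S)\ge a+1$. If $S$ contains the enemy of $i$, then $\delta(i,S)\ge F(a,1)$. Since $i$ strictly improves, neither happens. Thus $S$ is settled, a contradiction. ∎

The lower bound below uses players who strictly rank their two friends. For the sum of the distances, this cannot be avoided.

**Proposition 5.** *Let $F(a,b)=a+b$. If every player has at most two friends, and any two friends of a player are tied, then the core is non-empty, whatever the number of enemies.*

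*Proof.* Call a coalition *profitable* if it is strongly connected in the friendship graph and each member strictly prefers it to being alone. Repeatedly remove an inclusion-maximal profitable set of remaining players as a coalition, and leave the rest alone. The result is individually rational.

Suppose that $S$ blocks it. By Observation 2 we may replace $S$ by a sink strongly connected component of $S$, so $S$ is profitable. It therefore meets a removed coalition. Let $T$ be the first one.

A player $i\in S\cap T$ has $\delta(i,T)<\delta(i,\{i\})\le2$. Distances are integers, so $\delta(i,S)=0$, and $S$ contains all friends of $i$. Strong connectivity of $T$ now gives $T\subseteq S$. Since $S\neq T$, this contradicts the maximality of $T$. ∎

### 3.2 Separating Two Players

A player can often gain by joining a friend who is indifferent to them, and may then have no reason to take part in a blocking coalition. In a reduction we have to prevent this without using further friends or enemies of either player.

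Let $v,v'$ be distinct players. A *separator* for $(v,v')$ consists of seven new players $r_1,\dots,r_5,u,z$, whom nobody else knows. With indices modulo $5$, their ballots are

$$
\begin{aligned}
&(r_2\rhd u\mid r_1\mid r_4\rhd r_3),\\
&(r_{i+1}\rhd r_{i-1}\mid r_i\mid r_{i-2}\rhd r_{i+2})\qquad\text{for } 2\le i\le5,\\
&(r_5\rhd z\mid u\mid r_1\rhd r_4),\\
&(v\mid z\mid u\rhd v').
\end{aligned}
$$

The first six players have the distances of Example 1. The players $r_i$ form an odd ring that is closed through $u$. The ring can only be stabilized by placing $u$ with $z$, and $z$ accepts this only in a coalition that contains $v$ but not $v'$.

**Lemma 6.** *If a game contains a separator for $(v,v')$, then every core-stable $\Gamma$ satisfies $v'\notin\Gamma(v)$.*

*Proof.* Suppose first that $z\in\Gamma(u)$. Individual rationality gives $\delta(z,\Gamma)\le1$, while $u$ contributes $1$ to $\delta^-$. This forces $v\in\Gamma(z)$ and $v'\notin\Gamma(z)$, as claimed.

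Now assume $z\notin\Gamma(u)$. We derive a contradiction. If $u$ is with the enemy $r_1$, individual rationality requires a friend, who must be $r_5$. Since $F(1,3)>3$, it also excludes $r_4$. Thus

$$u\in\Gamma(r_1)\ \Longrightarrow\ r_5\in\Gamma(r_1)\text{ and }r_4\notin\Gamma(r_1).\tag{1}$$

Let $H_i$ be the statement "$r_{i+1}\in\Gamma(r_i)$ and $r_{i+2}\notin\Gamma(r_i)$". For every $i$ modulo $5$, the statements $H_i$ and $H_{i+1}$ exclude each other. We claim that one of the two holds for each $i\in\{1,2,3,4\}$.

The pair $\{r_i,r_{i+1}\}$ gives distance $1$ to $r_i$ and distance $2$ to $r_{i+1}$. As it does not block, $\delta(r_i,\Gamma)\le1$ or $\delta(r_{i+1},\Gamma)\le2$. The first inequality implies $H_i$. Under the second there are three cases.

- If $r_{i+2}\notin\Gamma(r_{i+1})$, then $r_{i+1}$ must be with the second friend $r_i$. So $H_i$ holds.
- If $r_{i+2}\in\Gamma(r_{i+1})$ and $r_{i+3}\notin\Gamma(r_{i+1})$, then $H_{i+1}$ holds.
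- If $r_{i+2},r_{i+3}\in\Gamma(r_{i+1})$, then $r_{i+1}$ must have $(\delta^+,\delta^-)=(0,2)$. So this coalition contains $r_i$ but not $r_{i-1}$. It contains both enemies of $r_i$ and misses the second friend of $r_i$, where for $i=1$ we use (1). Then $\delta(r_i,\Gamma)=F(1,3)>3$, which is impossible.

This proves the claim, so the truth values of $H_1,\dots,H_5$ alternate. Since $H_5$ and $H_1$ exclude each other, exactly $H_2$ and $H_4$ hold.

By $H_4$, the coalition of $r_5$ contains $r_4$ but not $r_1$. By (1), $u\notin\Gamma(r_1)$. We obtain three bounds.

- Player $r_5$ misses $r_1$, so $\delta(r_5,\Gamma)\ge2$.
- Player $r_1$ misses $u$. As $H_1$ fails, $r_1$ also misses $r_2$ or is with $r_3$. So $\delta(r_1,\Gamma)\ge\min\{3,F(1,2)\}>2$.
- Player $u$ misses $z$, and also misses $r_5$ or is with $r_4$. So $\delta(u,\Gamma)\ge\min\{3,F(1,2)\}>F(1,1)$.

In $\{r_5,r_1,u\}$ these players have distances $1$, $2$ and $F(1,1)$. Hence this coalition blocks $\Gamma$. ∎

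Conversely, a separator causes no instability of its own once $v$ and $v'$ are apart.

**Lemma 7.** *Let $\Gamma$ contain the coalitions $\{r_2,r_3\}$ and $\{r_4,r_5\}$ of a separator for $(v,v')$. Suppose that $r_1,u,z\in\Gamma(v)$ and $v'\notin\Gamma(v)$. Then every blocking coalition that meets the separator contains $v$.*

*Proof.* The distances in $\Gamma$ are $1$ for $r_2,r_4,z$, they are $2$ for $r_1,r_3,r_5$, and $u$ has distance $F(2,1)\le3$. Let $S$ block $\Gamma$.

If $r_3\in S$, then $r_4\in S$ and $r_5\notin S$. But $r_4$ needs distance $0$ and hence needs $r_5$. So $r_3\notin S$. This excludes $r_2$ and $r_4$, who both need $r_3$. In turn it excludes $r_1$, who needs $r_2$, and then $r_5$, who needs $r_1$.

Finally, $u\in S$ requires a friend in $S$, who must be $z$, and $z\in S$ requires $v\in S$. ∎

### 3.3 Two Friends and Two Enemies

For a normalized formula $\varphi$ we define a *base game*. It has one player for each literal occurrence, one player $c_j$ for each clause $C_j$, and one more player $c_j'$ if $C_j$ has three literals. We call $c_j$ and $c_j'$ *clause players*.

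- If $C_j$ has occurrences $o_1,o_2$, the ballot of $c_j$ is $(o_1\sim o_2\mid c_j\mid\ )$.
- If $C_j$ has occurrences $o_1,o_2,o_3$, the ballots are $(o_1\sim c_j'\mid c_j\mid\ )$ and $(o_2\sim o_3\mid c_j'\mid\ )$.
- An occurrence in $C_j$ has the single friend $c_{j+1}$, where $c_{m+1}=c_1$. Its enemies are the at most two occurrences complementary to it, and they are tied.

The cycles of the friendship graph correspond exactly to the choices of one occurrence per clause. On the cycle of a selection, each occurrence has distance $0$ and each clause player has distance $1$. Alone, they have distances $1$ and $2$, respectively.

**Theorem 8.** *For $f\ge2$ and $e\ge2$, it is $\Sigma_2^p$-complete to decide whether a core-stable coalition structure exists. This holds even if each player knows at most four others and is known by at most eight.*

*Proof.* Take the base game of a normalized formula $\varphi$, and call the two occurrences of each $X$-clause *gates*. For every base player $v$ who is not a gate, and every friend $v'$ of $v$, add a separator for $(v,v')$.

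Everyone has at most two friends and two enemies. A player $c_j$ is known by at most three occurrences and five players of type $z$. Everyone else is known by at most five players. We show that the core is non-empty if and only if $\varphi$ has a refuting assignment.

Let $\Gamma$ be core-stable. By Lemma 6, base players other than gates are with none of their friends, so they are no better off than alone. The two gates of an $X$-clause have the same friend and are enemies of each other. Hence at least one of them has distance at least $1$. Let $\alpha$ make such a gate true in each $X$-clause. If a selection followed $\alpha$, its cycle would block $\Gamma$. So $\alpha$ refutes $\varphi$.

Conversely, let $\alpha$ refute $\varphi$. Define $\Gamma$ as follows.

- Each base player starts alone. For each $X$-clause $C_j$, the gate that is false under $\alpha$ then joins $c_{j+1}$.
- For each separator, say for $(v,v')$, the players $r_1,u,z$ join $v$. The pairs $\{r_2,r_3\}$ and $\{r_4,r_5\}$ become coalitions.

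Since $m\ge2$, a gate of $C_j$ is not a friend of $c_{j+1}$. So Lemma 7 applies to every separator. The false gates have distance $0$, and all other base players have the same distance as alone.

Suppose that $S$ blocks $\Gamma$. By Lemma 7, $S$ contains a base player. By Observation 2, each base player in $S$ has a friend in $S$, who is again a base player. Thus $S$ contains a friendship cycle of the base game.

The occurrences on this cycle have distance $0$ in $S$, so no two of them are complementary. None of them is a false gate, because false gates cannot improve. They therefore form a selection that follows $\alpha$, a contradiction. ∎

## 4 Strict Core Stability

Without enemies, the grand coalition gives everyone distance $0$ and is strictly core-stable. A single enemy relation already destroys this guarantee.

**Example 9.** Consider the ballots $(c\mid a\mid b)$ and $(c\mid b\mid\ )$, where $c$ knows nobody. Unless $a$ has distance $0$, the coalition $\{a,c\}$ weakly blocks. The same holds for $b$ and $\{b,c\}$. Since $a$ and $b$ cannot both have distance $0$, the strict core is empty.

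### 4.1 One Friend

Let $s(i)$ denote the only friend of $i$, if there is one. A *walk from $i$* is a set $\{i,s(i),\dots,s^k(i)\}$ with $k\ge0$. By Observation 2, whenever some coalition blocks or weakly blocks a structure, so does a walk from one of its strictly improving members. There are at most $n^2$ walks, so both stability notions can be verified in polynomial time.

For existence, we show that stable structures can realize only few distance vectors.

**Theorem 10.** *For $f\le1$, it can be decided in polynomial time whether a strictly core-stable coalition structure exists.*

*Proof.* Making nobody worse off preserves strict core stability. Splitting coalitions along the weakly connected components of the friendship graph makes nobody worse off, and every walk lies in one component. We may therefore treat each component separately, keeping all weights.

A component contains either a unique player without a friend or a unique cycle $K$, and this player or cycle is reachable from everywhere in the component.

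Let $\Gamma$ be strictly core-stable, and put $b_i=\delta(i,\Gamma)$. Individual rationality gives $b_i\in\{0,1\}$, and $b_i=0$ if $i$ has no friend. For a player $i$ with a friend, we have

$$
b_i=0\iff\text{some walk $W$ from $i$ has }\delta(i,W)=0\text{ and }\delta(j,W)\le b_j\text{ for all }j\in W\setminus\{i\}.\tag{2}
$$

For the forward implication, follow the friendship arcs from $i$ as long as they stay inside $\Gamma(i)$, and apply Observation 2. For the converse, note that if $b_i=1$, such a walk would weakly block $\Gamma$.

If $i$ is not on a cycle, the right-hand side of (2) uses $b_j$ only for players $j$ that come after $i$. So $b$ can be computed backwards from the player without a friend, or from its values on $K$. For these values there are two cases.

- If $K$ lies within one coalition, Observation 2 gives $\delta(i,K)\le b_i$ for all $i\in K$. Equality holds throughout, since $K$ does not weakly block.
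- Otherwise some $k\in K$ has $s(k)\notin\Gamma(k)$, and so $b_k=1$. The walk used in the forward implication never continues beyond $k$. Thus (2) remains true for walks that stop at $k$ at the latest, and it determines $b$ on $K$ backwards from $k$.

Trying the first case and every $k$ in the second, we obtain at most $n+1$ candidates for $b$ in polynomial time.

For each candidate we build a structure $\Gamma'$. Start from singletons. As long as possible, merge the parts of a player $i$ and of $s(i)$ if $b_i=0$ or the part of $i$ contains an enemy of $i$.

Suppose that the candidate comes from a stable $\Gamma$. A player who is with an enemy in $\Gamma$ is also with their friend, by individual rationality. So every merge takes place within a coalition of $\Gamma$, and $\Gamma'$ refines $\Gamma$. In particular, nobody gains an enemy.

A player who has no friend, or who is with their friend in $\Gamma'$, thus has distance at most $b_i$. Any other player has $b_i=1$ and no enemy in $\Gamma'(i)$, and hence distance $1$. So nobody is worse off, and $\Gamma'$ is strictly core-stable.

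It therefore suffices to verify $\Gamma'$ for every candidate. ∎

### 4.2 Two Known Players

Call a game *plain* if every player has either two tied friends and no enemy, or one enemy and no friend. A player of the first kind only counts the friends present, and a player of the second kind only avoids the enemy. These preferences are forced by three properties of the model (Rey and Rey, 2022, Sections 3.1 and 5.1):

- neutral players have no influence;
- exchanging two tied friends has no influence;
- adding a friend strictly improves a coalition, and adding an enemy strictly worsens it.

The next theorem therefore applies to every extension with these properties. Examples are friend-oriented preferences, enemy-oriented preferences, and additive preferences with values in $\{-1,0,1\}$.

**Theorem 11.** *It is $\Sigma_2^p$-complete to decide whether a plain game has a strictly core-stable coalition structure, even if each player is known by at most two others.*

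*Proof.* Let $\varphi$ be normalized, and call the clauses other than $X$-clauses *ordinary*. The *options* of a clause are its occurrences and, if the clause is ordinary, one additional *escape*. There are two further options $\top$ and $\bot$. The following pairs of options *conflict*:

- two different options of the same clause;
- two complementary occurrences;
- $\top$ and $\bot$, as well as $\top$ and any escape.

Every option is in at least one conflict.

A *tree over* a non-empty set of players is a rooted binary tree with these players as leaves. Each inner node is a new player whose two tied friends are its children. A tree over one player consists of that player alone. The game has the following players.

1. For each ordered pair $(o,o')$ of conflicting options, there is a player $\ell_{o,o'}$ whose enemy is $\ell_{o',o}$.
2. For each option $o$, there is a tree over all players $\ell_{o,o'}$. Its node set $B_o$ is the *bundle* of $o$, and its root is $b_o$.
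3. For each ordinary clause $C_j$, there is a tree over the roots $b_o$ of its options. Its inner nodes are *choosers*, and its root is $c_j$.
4. For each $X$-clause with occurrences $o,\bar o$, there are two players with ballots $(b_o\sim h_{\bar o}\mid h_o\mid\ )$ and $(b_{\bar o}\sim h_o\mid h_{\bar o}\mid\ )$.
5. There is a tree over all players $c_j$ and $h_o$. Its inner nodes are *collectors*, and its root is $\rho$.
6. There are two players with ballots $(\rho\sim b_\top\mid t_\top\mid\ )$ and $(\rho\sim b_\bot\mid t_\bot\mid\ )$.

This game is plain, and each player is known by at most two others. Call a player *full* in a coalition if it contains all their friends and no enemy of theirs.

Given an assignment $\alpha$ of $X$, a *plan* picks one option from each clause such that no two conflict and the true occurrence is picked from each $X$-clause. The selections that follow $\alpha$ are exactly the plans without escapes. There is always the plan $\pi_0$ that picks all escapes.

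For a plan $\pi$, let $S(\pi)$ consist of

- all collectors and all players $h_o$,
- the bundles of the picked options, and
- for each ordinary clause $C_j$, the choosers on the path from $c_j$ to the picked bundle.

In $S(\pi)$, the choosers and the players $h_o$ of false occurrences have exactly one friend. Everyone else is full.

*A stable structure yields a refuting assignment.* Let $\Gamma$ be strictly core-stable. We proceed in four steps.

(a) Every member of $B_o$ is full in $B_o$. As $B_o$ does not weakly block, they are all full in $\Gamma$. So each bundle lies within one coalition, and bundles of conflicting options lie in different coalitions.

(b) Each chooser $q$ has exactly one friend in $\Gamma(q)$. We prove this from the bottom up. By induction, each child of $q$ shares a coalition with the bundle of an option below that child. Options of one clause conflict, so by (a) the two children are not both in $\Gamma(q)$. If neither were, a path from $q$ down to some $b_o$, together with $B_o$, would weakly block $\Gamma$.

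(c) For each $X$-clause, exactly one of $h_o,h_{\bar o}$ is full in $\Gamma$. If both were, $b_o$ and $b_{\bar o}$ would share a coalition, contrary to (a). If neither were, $\{h_o,h_{\bar o}\}\cup B_o$ would weakly block. Let $\alpha$ make the occurrence of the full player true.

(d) By (b) and (c), nobody in $S(\pi_0)\cup B_\bot\cup\{t_\bot\}$ is worse off than in $\Gamma$, and $t_\bot$ is full there. So $t_\bot$ is full in $\Gamma$. Suppose that a selection $\sigma$ follows $\alpha$. None of its options conflicts with $\top$. The same argument for $S(\sigma)\cup B_\top\cup\{t_\top\}$ then shows that $t_\top$ is full in $\Gamma$. Now $b_\top$ and $b_\bot$ both belong to $\Gamma(\rho)$, contrary to (a). Hence $\alpha$ refutes $\varphi$.

*A refuting assignment yields a stable structure.* Given $\alpha$, define $\Gamma_\alpha$ as follows. Two of its coalitions are $S(\pi_0)\cup B_\bot\cup\{t_\bot\}$ and $B_\top\cup\{t_\top\}$. Each remaining bundle starts a coalition of its own. From the bottom up, each remaining chooser joins the coalition of its left child.

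In $\Gamma_\alpha$, the choosers, the players $h_o$ of false occurrences, and $t_\top$ have exactly one friend. Everyone else is full.

Suppose that $S$ weakly blocks $\Gamma_\alpha$. Its members who are full in $\Gamma_\alpha$ are full in $S$. Its other members have at least one friend in $S$, and one of them has two. It follows that $b_o\in S$ implies $B_o\subseteq S$, and that $S$ contains no two bundles of conflicting options. It also follows that for each chooser in $S$, some bundle below that chooser is contained in $S$.

A chooser with two friends in $S$ would thus bring in two conflicting bundles. So would a player $h_{\bar o}$ of a false occurrence with two friends, because $h_o$ would then be in $S$ and full. The player who improves must therefore be $t_\top$.

Hence $S$ contains $B_\top$ and $\rho$, and so all collectors, all $c_j$ and all $h_o$. It then contains the bundle of the true occurrence of each $X$-clause, and a bundle of each ordinary clause. These options do not conflict with each other or with $\top$. They form a selection that follows $\alpha$. So if $\alpha$ refutes $\varphi$, then $\Gamma_\alpha$ is strictly core-stable. ∎

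## 5 Verification

The same constructions locate the boundary for verification. For $f\ge2$ and $e=1$, a core-stable structure is easy to find by Theorem 4, but a given one is hard to recognize. Chen et al. (2023) observe the same contrast for friend-oriented preferences.

**Theorem 12.** *Core stability and strict core stability can be verified in polynomial time if $f\le1$ or $e=0$. Otherwise both problems are coNP-complete, even if each player knows at most two others.*

*Proof.* The case $f\le1$ was shown in Section 4.1.

Let $e=0$. A structure $\Gamma$ is strictly core-stable if and only if all distances are $0$, since $N$ weakly blocks it otherwise. For the core we use a deletion procedure as in Chen et al. (2023, Lemma 1). Start with $S=N$, and repeatedly delete a player $i$ with $\delta(i,S)\ge\delta(i,\Gamma)$. Distances can only grow as $S$ shrinks, so no member of a blocking coalition is ever deleted. If a non-empty set remains, it blocks $\Gamma$.

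For hardness, let $\varphi$ be normalized with $X=\emptyset$, and let $\alpha$ be the empty assignment. By the proof of Theorem 11, $\Gamma_\alpha$ is strictly core-stable if and only if $\varphi$ is unsatisfiable.

For the core, take the base game of Section 3.3. Subdivide the friendship arc leaving each occurrence $o$ by a new player $o'$. If $o$ has two enemies, hand one of them over to $o'$. Now everyone knows at most two others and has at most one enemy.

The cycle of any selection blocks the partition into singletons. Conversely, a coalition that blocks this partition contains a friendship cycle on which all players $o$ and $o'$ have distance $0$. The occurrences on that cycle form a selection. So the partition is core-stable if and only if $\varphi$ is unsatisfiable. ∎

## 6 Conclusion and Future Work

We have classified verification and existence for the core and the strict core in hedonic games with distance-based preferences, for all fixed bounds on friends and enemies and all $p$-norms with $1\le p<\infty$. For the strict core, two known players already give the complexity of unrestricted additive games. Avoiding this requires restricting the games further or giving up one of three basic axioms.

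The main remaining question is whether the core can be empty for $d=3$. By Theorem 4, an example must contain both a player with at least two friends and a player with one friend and two enemies. It would also be interesting to know how the boundaries move if friendship and enmity are mutual, or if $\delta^+$ and $\delta^-$ are given different weights.
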